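# Higher Order Inference on a Treatment Effect When Only One of Two Smoothness Assumptions Need Hold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study estimation of the expected conditional covariance of a binary treatment and a bounded response. The covariates form two blocks, each uniform on $[0,1]^d$. The outcome regression and the propensity score are Hölder functions of the same block, with known exponents, but we do not know which block it is. When the exponents sum to less than $d/2$, we determine the minimax exponent in three settings. If the joint law of the blocks is known, ignorance of the right block does not affect the rate. If that law is unrestricted, it costs a power of the sample size exactly when the two Hölder exponents differ. If the law has an unknown density between $1/2$ and $2$, a power is still lost whenever the exponents differ and neither exceeds $d/4$. The bounds match up to constants when both exponents are below $d/4$. They carry over to the variance weighted treatment effect when the propensity score is at least as smooth as the outcome regression.

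**Keywords:** Minimax; U-statistics; Adaptation; Lower bounds; Model selection; Honest confidence sets

## 1. Introduction

We consider estimation of the effect of a binary treatment $A$ on a response $Y$ in the presence of continuous confounders $X$. The variance weighted average treatment effect is

$$\tau=\psi/E[\mathrm{var}(A|X)],\qquad \psi=E[\mathrm{cov}(Y,A|X)]=E[YA]-E[b(X)p(X)],$$

where $b(X)=E[Y|X]$ and $p(X)=E[A|X]$. We work with $\psi$ and return to $\tau$ in Section 6.

Suppose $b$ and $p$ have Hölder exponents $\beta_b,\beta_p>0$ in $d$ variables, and put

$$a=\max(\beta_b,\beta_p)/d,\qquad c=\min(\beta_b,\beta_p)/d,\qquad s=a+c .$$

In the irregular case $s<1/2$, Li et al. (2011), building on Robins et al. (2008), showed that a second order U-statistic based on $N$ observations converges at rate $N^{-2s/(1+2s)}$ if the covariate density is smooth enough. This matches the lower bound of Robins et al. (2009). In their discussion, Li et al. point out that experts will disagree about smoothness, call for adaptive methods, and ask which measure of smoothness should be used.

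Disagreement about the exponents is inexpensive. With a sufficiently smooth density, Liu et al. (2021) showed that it costs only a logarithmic factor. But Hölder smoothness also depends on the coordinates in which it is measured. We ask how far the rate of Li et al. can be extended when two experts agree about the exponents and disagree about the coordinates.

We observe $N$ iid copies of $(Y,A,X)$, with $|Y|\le1$, $A\in\{0,1\}$ and $1/4\le p\le3/4$. Here $X=(X^{(1)},X^{(2)})=(U,V)$, and each of $U,V$ is uniform on $[0,1]^d$. They may be two codings of the same confounders, or two candidate adjustment sets. Their joint law is $Q$. We say that *expert $j$ is right* if $b$ and $p-1/2$ are almost surely functions of $X^{(j)}$ whose Hölder norms of orders $\beta_b$ and $\beta_p$ are at most a known $C_0>0$. Our model is that at least one expert is right.

If expert $j$ is right, then $\psi=E[\mathrm{cov}(Y,A|X^{(j)})]$. Each expert separately therefore faces the problem of Li et al. with a known, constant density.

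A rate $r_N$ is *attainable* if some estimator has error $O_P(r_N)$ uniformly over the model. It is a *lower bound* if
$$\liminf_N\,\inf_{\hat\psi}\,\sup_P P(|\hat\psi-\psi|\ge c_0r_N)>0$$
for some $c_0>0$. It is the *minimax rate* if it is both. Define $\phi(t)=\max\{t,\,2t/(1+4t)\}$ and

$$e_0=\frac{2s}{1+2s},\qquad e_1=\min\{e_0,\ \phi(a)+\phi(c)\},\qquad e_2=\frac{\phi(a)+2c}{1+2c}. \tag{1}$$

**Theorem 1.** *In the model above, suppose $s<1/2$.*

*(i) If $Q$ is known, the minimax rate for $\psi$ is $N^{-e_0}$.*

*(ii) If $Q$ is unknown and has a Lebesgue density with values in $[1/2,2]$, the minimax exponent is $e=e_1$.*

*(iii) If $Q$ is unrestricted apart from its uniform marginals, the minimax exponent is $e=e_2$.*

*Precisely, in (ii) and (iii) the minimax rate is $N^{-e}$ when $a<1/4$. When $a\ge1/4$, the rate $N^{-e}\log N$ is attainable and $N^{-e-\epsilon}$ is a lower bound for every $\epsilon>0$.*

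*If instead $s>1/2$, then $N^{-1/2}$ is attainable in all three settings.*

To compare the exponents when $s<1/2$, note that

$$(1+2c)(1+2s)(e_0-e_2)=\begin{cases}4a(a-c)/(1+4a),&a\le1/4,\\ a(1-2s),&a>1/4.\end{cases}$$

Thus $e_2<e_0$ exactly when $\beta_b\ne\beta_p$. Strict concavity of $2t/(1+4t)$ gives $e_1<e_0$ whenever $c<a\le1/4$. For example, $d=20$, $\beta_b=1$ and $\beta_p=5$ give $(e_0,e_1,e_2)=(3/8,\,1/3,\,7/22)$. Adaptation to a single binary choice can therefore cost more than adaptation to a continuum of Hölder exponents.

Cai and Low (2004) developed minimax theory over unions of convex sets for linear functionals in Gaussian models. Cui and Tchetgen Tchetgen (2019) studied selection among first order doubly robust estimators. Recent work on unknown designs concerns one given set of covariates: Aronow and Lopatto (2026) and Dobriban et al. (2026) treat a constant variance, and Hou and Li (2026) treat pointwise conditional effects. There the difficulty comes from a rough density of the relevant covariates. Here that density is known, and the loss comes from their unknown dependence on a block that an informed analyst would discard. To our knowledge, the exponents $e_1$ and $e_2$ are new.

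Our lower bounds use moment matching, as in Lepski et al. (1999). Matching to a fixed order on small groups of nearby observations, weights whose squares sum to one, and bounded Hermite perturbations all appear in Aronow and Lopatto (2026). The additional device here is a random joint law under which a function of $U$ imitates a function of $V$.

Section 2 proves the upper bounds, and Sections 3 and 4 prove the lower bounds. We write $\lesssim$ for inequality up to a constant independent of $N$ and of the law, and $\asymp$ for inequality in both directions. Inner products and unmarked norms of functions are those of $L_2(Q)$.

In Sections 2–4 we replace $A$ by $2A-1$, which doubles $\psi$. The upper bounds use only $|Y|,|A|\le1$. The lower bounds use $Y,A\in\{-1,1\}$ with conditional means tending uniformly to zero. We may therefore exchange the two variables and assume $a=\beta_b/d$ and $c=\beta_p/d$.

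## 2. Second Order U-statistics With Two Candidate Bases

### 2.1. The estimators

We use an estimation sample and a training sample, each of size $n=\lfloor N/2\rfloor$. Let $j^*$ denote an expert who is right. Resolutions $k,l$ are always powers of $2^d$.

Let $K_k$ be the kernel of the $L_2[0,1]^d$ projection onto piecewise polynomials of degree at most $\lfloor\beta_b\rfloor$ on $k$ congruent cubes. These spaces are nested and $K_k(u,u)\lesssim k$. The projections are uniformly bounded in sup norm. They approximate a function in a Hölder ball of order $\beta\le\beta_b$ with sup norm error $O(k^{-\beta/d})$.

Evaluated at the $j$th block, $K_k$ is the kernel of an orthogonal projection $\Pi_{jk}$ in $L_2(Q)$, whatever $Q$ may be. Define

$$R_{jk}(g)=\|(I-\Pi_{jk})g\|^2,\qquad \sigma(k)=n^{-1/2}+\sqrt k/n,$$

and, on the estimation sample,

$$H_{jk}(W,W')=\frac1{n(n-1)}\sum_{i\ne h}W_i\,K_k(X_i^{(j)},X_h^{(j)})\,W'_h,$$

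$$\hat\psi_{jk}=\frac1n\sum_iY_iA_i-H_{jk}(Y,A).$$

This is the second order estimator of Li et al. for expert $j$, with zero pilot regressions. Given a pilot $\tilde b$ computed from the training sample, let $\tilde\psi_{jk}$ be the same estimator with $Y-\tilde b(X)$ in place of $Y$.

### 2.2. Bias, variance and selection

**Lemma 2.** *If $|W'|\le1$, then $H_{jk}(W,W')$ has mean $\langle E[W|X],\Pi_{jk}E[W'|X]\rangle$ and variance $O(E[W^2]\sigma(k)^2)$. Consequently*

$$\hat\psi_{jk}-\psi=\langle(I-\Pi_{jk})b,(I-\Pi_{jk})p\rangle+O_P(\sigma(k)), \tag{2}$$

*and, if $\|\tilde b\|=O_P(1)$,*

$$\tilde\psi_{jk}-\psi=\langle b-\tilde b,(I-\Pi_{jk})p\rangle+O_P(\sigma(k)). \tag{3}$$

**Proof.** The conditional means of the kernel given one argument are $W\,\Pi_{jk}E[W'|X]$ and $W'\,\Pi_{jk}E[W|X]$. Both have second moment $O(EW^2)$, by boundedness of the projection in sup norm and in $L_2$ respectively. The kernel has second moment at most $E[W^2K_k(X^{(j)},X^{(j)})]\lesssim kEW^2$. Hoeffding's variance formula gives the bound. Taking means gives (2) and, conditionally on the training sample, (3). ∎

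To choose an expert, fix $k,l$ and put $\rho^2=k^{-2a}+\sigma(k)$ and $\eta^2=l^{-2c}+\sigma(l)$. Define

$$T_j=\frac{H_{jk}(Y,Y)}{\rho^2}+\frac{H_{jl}(A,A)}{\eta^2},\qquad \Delta_j=\frac{R_{jk}(b)}{\rho^2}+\frac{R_{jl}(p)}{\eta^2},$$

and let $\hat\jmath$ maximize $T_j$. We call this the *full rule*. The *reduced rule* omits the first term of both $T_j$ and $\Delta_j$.

**Lemma 3.** *For either rule, $T_{j^*}-T_j=\Delta_j+O_P(1)$ for each $j$, and $\Delta_{\hat\jmath}=O_P(1)$.*

**Proof.** By Lemma 2, $T_j$ has bounded variance and $ET_j+\Delta_j$ does not depend on $j$. The approximation bound gives $\Delta_{j^*}=O(1)$. Finally, $T_{j^*}-T_{\hat\jmath}\le0$. ∎

For $a>1/4$ we also need an undersmoothed pilot, used as in Newey and Robins (2018). The following lemma is proved in the supplement.

**Lemma 4.** *If $a<1/2$, there is a pilot $\tilde b$, constructed without knowledge of $Q$ or $j^*$, such that $\|\tilde b\|=O_P(1)$ and*

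$$\langle\tilde b-b,w\rangle=O_P\big(n^{-a}(\log n)^{2a}\,\|w\|\big),$$

*uniformly over the model with unrestricted $Q$ and over nonrandom $w\in L_2(Q)$.*

### 2.3. Convergence rates

#### 2.3.1. The irregular case

Here $c<1/4$ and $a<1/2$. Let $k_*\asymp n^{2/(1+2s)}$, so that $k_*^{-s}\asymp\sigma(k_*)\asymp n^{-e_0}$.

*Known $Q$.* In $\hat\psi_{jk_*}$, use instead the kernel of the $L_2(Q)$ projection onto the sum of the ranges of $\Pi_{1k_*}$ and $\Pi_{2k_*}$. The bias is $O(k_*^{-s})$. The squared kernel integrates to the dimension of that sum, which is $O(k_*)$. Since $Y$ and $A$ are bounded, Hoeffding's formula gives variance $O(\sigma(k_*)^2)$. This proves the upper bound in (i).

*Unrestricted $Q$.* Take $l\asymp n^{2(1-\phi(a))/(1+2c)}$. Then $l\gtrsim n$ and

$$\sigma(l)\asymp n^{-\phi(a)}l^{-c}\asymp n^{-e_2}.$$

The inequality $\phi(a)\ge2c/(1+4c)$ gives $n^{-\phi(a)}\lesssim l^{-c}$, and hence $\eta\asymp l^{-c}$.

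If $a\le1/4$, use the full rule with $k\asymp n^{2/(1+4a)}$, so that $\rho\asymp n^{-\phi(a)}$. Since $l\asymp k^{(1+2a)/(1+2c)}$, we can arrange $l\ge k$. By (2), nesting and Lemma 3,

$$|\hat\psi_{\hat\jmath l}-\psi|\le\rho\eta\,\Delta_{\hat\jmath}+O_P(\sigma(l))=O_P(n^{-e_2}).$$

If $a>1/4$, use the reduced rule and report $\tilde\psi_{\hat\jmath l}$. Apply Lemma 4 to the two functions $(I-\Pi_{jl})p$. By (3) and Lemma 3, the error is
$$O_P\big(n^{-a}(\log n)^{2a}\eta+\sigma(l)\big)=O_P(n^{-e_2}\log n).$$
This proves the upper bound in (iii).

*Bounded density.* If the density of $Q$ is at least $1/2$, then for any $g,h$,

$$E\{g(U)-h(V)\}^2\ge\tfrac12\iint\{g(u)-h(v)\}^2\,du\,dv\ge\tfrac12\mathrm{var}\,g(U).$$

The same holds with the blocks exchanged. The ranges of our projections contain the constants, so for $j\ne j^*$ and every $k$,

$$\tfrac12\mathrm{var}(g)\le R_{jk}(g)\le\mathrm{var}(g),\qquad g\in\{b,p\}. \tag{4}$$

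Now take $l\asymp n^{2/(1+4c)}$, so that $\eta\asymp n^{-\phi(c)}$.

If $a\le1/4$, use the full rule with $k\asymp n^{2/(1+4a)}$ and report $\hat\psi_{\hat\jmath k_*}$. When $\hat\jmath=j^*$, the inner product in (2) is $O(n^{-e_0})$. Otherwise (4) bounds it by $\rho\eta\Delta_{\hat\jmath}=O_P(n^{-\phi(a)-\phi(c)})$.

If $a>1/4$, use the reduced rule. Report $\hat\psi_{\hat\jmath k_*}$ if $|T_1-T_2|>\log\log n$, and otherwise report $\tilde\psi_{1,1}$. By Lemma 3, the probability of taking the first branch with $\hat\jmath\ne j^*$ tends to zero. So does the probability of taking the second branch if $\Delta_j>2\log\log n$ for $j\ne j^*$. For the remaining laws, (4) gives $\mathrm{var}(p)\le4\eta^2\log\log n$. Then (3) and Lemma 4 bound the error of the second branch by $O_P(n^{-a}\eta\log n+n^{-1/2})$. This proves the upper bound in (ii).

#### 2.3.2. The regular case

If $s>1/2$, we can lower the exponents so that $c\le1/4<a<1/2$ and $a+c>1/2$. Use the reduced rule with $l\asymp n$, so that $\eta\asymp n^{-c}$. For unrestricted $Q$, the error of $\tilde\psi_{\hat\jmath l}$ is $O_P(n^{-a-c}\log n+n^{-1/2})=O_P(n^{-1/2})$.

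## 3. Failure of Adaptation With an Unrestricted Joint Law

### 3.1. Comparing two priors

In Sections 3 and 4 we assume $s<1/2$. All our priors are supported on laws with

$$P(Y=y,A=z\mid X)=\tfrac14\{1+y\,b(X)+z\,p(X)\},\qquad y,z\in\{-1,1\}, \tag{5}$$

where $|b|+|p|\le1/2$. For these laws $\psi=-E[bp]$. The amplitudes of $b$ and $p$ will contain a small constant $\kappa>0$. Implicit constants in the likelihood bounds do not depend on $\kappa$.

**Lemma 5.** *Fix an integer $m$. Suppose two priors on the model satisfy the following conditions.*

*(a) The ratio $\psi/\delta_N$ converges in probability to different constants under the two priors.*

*(b) The mixture laws of the sample are within $o(1)$ in total variation of measures $\mu_1,\mu_2$ that have the same covariate marginal, of mass at most one.*

*(c) Given the covariates, both measures factor over the same partition of the sample into groups $T$. The factors have probability densities $L_T^{(j)}\ge2^{-m}$ with respect to the uniform law on the signs $(y_i,z_i)_{i\in T}$.*

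*(d) The integral of $\sum_T\max|L_T^{(1)}-L_T^{(2)}|^2$ over the covariate marginal is $O(\kappa^4)$.*

*Then the mixtures are at total variation distance $O(\kappa^2)+o(1)$. For small $\kappa$, $\delta_N$ is a lower bound.*

**Proof.** The squared Hellinger distance between the two factors for $T$ is at most $2^m\max|L_T^{(1)}-L_T^{(2)}|^2$. It is subadditive over products. Bound total variation by Hellinger distance, integrate over the covariates, and apply the Cauchy–Schwarz inequality. For the last assertion, an estimator with error below a small multiple of $\delta_N$ would, by (a), give a test between the mixtures. ∎

In both of the main constructions we take

$$k\asymp\begin{cases}N^{2/(1+4a)},&a<1/4,\\N^{1+\epsilon},&a\ge1/4,\end{cases}\qquad \rho=\kappa k^{-a},\qquad\eta=\kappa l^{-c}, \tag{6}$$

where $\epsilon>0$ is small and $l\ge k$ is specified below. Then $N^2\rho^4/k\lesssim\kappa^4$. Since $N/k$ decays polynomially, we can fix $m\ge2$ with

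$$N(N/k)^m\to0. \tag{7}$$

### 3.2. Two codings of the same confounders

**Theorem 6.** *The lower bound in Theorem 1(iii) holds. It holds even in the submodel where $U$ and $V$ are one-to-one functions of each other and $p$ satisfies the Hölder condition of both experts.*

**Proof.** Take $l\asymp(Nk^{-a})^{2/(1+2c)}$ with $l\ge2^dk$. This is possible because $a\ge c$ when $a<1/4$, and because $s<1/2$ and $\epsilon$ is small when $a\ge1/4$. Then $N^2\rho^2\eta^2/l\lesssim\kappa^4$.

*The priors.* Partition $[0,1]^d$ into $k$ coarse cubes, and also into $l$ fine cubes. Halve each coarse cube along the first coordinate, and let $u\mapsto\bar u$ exchange the halves by translation. This map arranges the fine cubes in pairs.

Fix a smooth bump with values in $[0,1]$, supported inside the unit cube and equal to one on at least three quarters of it. Define $g$ by rescaling the bump to each left half. Define $w$ by rescaling it to each fine cube in a left half. Extend both by $g(\bar u)=-g(u)$ and $w(\bar u)=-w(u)$. Then $gw\ge0$ and $\int gw\ge1/2$.

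Let $t$ be uniform on $m+1$ distinct points of $[1/4,3/4]$. Lagrange interpolation provides a function $B$ on these points with

$$E[B(t)q(t)]=q(0)\quad\text{for every polynomial $q$ of degree at most } m. \tag{8}$$

Independently for each coarse cube, draw $t$ and a fair sign $\omega$. Given $t$, assign independent Bernoulli$(t)$ labels $\zeta$ to the pairs of fine cubes inside it. We regard $t,\omega,\zeta$ as functions of position.

Let $U$ be uniform. Set $V=\bar U$ if $\zeta(U)=1$, and $V=U$ otherwise. This is a measure preserving involution, so $V$ is uniform. Each of $t,\omega,\zeta$ takes the same value at $U$ and at $V$. Under prior $j$, use (5) with $b=b^{(j)}$, where

$$b^{(1)}=\rho\,\omega B(t)\,g(U),\qquad b^{(2)}=\rho\,\omega B(t)\,g(V),$$
$$p=\eta\,\omega\,\frac{\zeta}{t}\,w(U)=-\eta\,\omega\,\frac{\zeta}{t}\,w(V).$$

These are sums of disjoint rescaled bumps with bounded coefficients. For small $\kappa$, expert $j$ is right under prior $j$, and $p$ satisfies both Hölder conditions.

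*The functional.* Put $\delta_N=\rho\eta\int gw$. By (8), $E[B(t)\zeta/t]=1$. Independence across coarse cubes therefore gives $\psi/\delta_N=-1+O_P(k^{-1/2})$ under prior 1. Since $b^{(2)}=-b^{(1)}$ wherever $p\neq0$, the limit under prior 2 is $+1$.

*The likelihoods.* The covariates have the same law under both priors. Group the observations by coarse cube, and let $\mu_j$ be the mixture restricted to the event that no group has more than $m$ members. By (7), this removes mass $o(1)$.

The covariates reveal the labels $\zeta_i=\zeta(U_i)$. Suppose a group $T$ occupies $n_1$ pairs labelled one and $n_0$ pairs labelled zero. Then

$$L_T^{(j)}=\frac{E\big[t^{n_1}(1-t)^{n_0}\prod_{i\in T}(1+y_ib_i^{(j)}+z_ip_i)\big]}{E[t^{n_1}(1-t)^{n_0}]},$$

where the expectation is over $(t,\omega)$. This is at least $2^{-m}$, and equals one if $|T|=1$.

Expand the product. Terms with no factor $b$ agree under the two priors. Terms with at least two such factors are $O(\rho^2)$.

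Consider a term with the single factor $b_i$ and with factors $p_h$ for $h\in J$, where $i\notin J$. It can differ between the priors only if $\zeta_i=1$. It vanishes unless $\zeta_h=1$ throughout $J$. It also vanishes if $J$ is empty, because $E\omega=0$. It is therefore always $O(\rho\eta)$, and it is proportional to

$$E\big[B(t)\,t^{\,n_1-|J|}(1-t)^{n_0}\big].$$

If the members of $T$ occupy distinct pairs, a term that can differ has $n_1\ge|J|+1$. By (8), this expectation is then zero.

The expected number of groups with at least two members is $O(N^2/k)$. The expected number with two members in the same pair of fine cubes is $O(N^2/l)$. The integral in Lemma 5(d) is thus

$$O(N^2\rho^4/k+N^2\rho^2\eta^2/l)=O(\kappa^4).$$

Finally, for fixed $\kappa$ we have $\delta_N\asymp N^{-e_2}$ if $a<1/4$, and $\delta_N\asymp N^{-e_2-a\epsilon/(1+2c)}$ otherwise. ∎

## 4. Failure of Adaptation With a Bounded Joint Density

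The laws in Section 3 are singular on $[0,1]^{2d}$. With a density bounded below, (4) shows that a nonconstant $p$ cannot be a function of each block. A different construction is needed.

**Theorem 7.** *Suppose $s<1/2$ and $Q$ has an unknown density with values in $[1/2,2]$. Then $N^{-\phi(a)-\phi(c)}$ is a lower bound if $a<1/4$. If $a\ge1/4$, then $N^{-\phi(a)-\phi(c)-\epsilon}$ is a lower bound for every $\epsilon>0$.*

We use (6) and (7) with $l\asymp N^{2/(1+4c)}$. Since $c\le a$ and $c<1/4$, we can take $l\ge k$. We have $\rho\lesssim\eta$ and $N^2\eta^4/l\lesssim\kappa^4$.

### 4.1. The priors

Fix a smooth $\chi$ supported in $[-1,1]^d$ with $\sum_{r\in\mathbb Z^d}\chi(u-r)^2=1$. A *$k$-field* is a random function

$$u\mapsto\sum_{r\in\mathbb Z^d}\xi_r\,\chi(k^{1/d}u-r).$$

Here the $\xi_r$ are iid and finitely supported, and have standard normal moments through order $m^2+m$. Gauss–Hermite quadrature supplies such a law. A $k$-field is bounded, has mean zero and variance one at every point, and has Hölder norm $O(k^{\beta/d})$ of each order $\beta$. Its restrictions to sets separated by more than $2k^{-1/d}$ in sup distance are independent.

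Take independent $k$-fields $G_0,\dots,G_m,G'_0,\dots,G'_m$ and an independent $l$-field $\Gamma$. For a small constant $\theta>0$, let $x_q=\theta(q+1)/(m+1)$, and solve the Vandermonde system

$$\sum_{q=0}^mB_q\,x_q^r=1,\qquad r=0,\dots,m. \tag{9}$$

Let $h_\nu$ be the orthonormal Hermite polynomials in $m+1$ variables, and define

$$F(u,v)=\sum_{|\nu|\le m}x^\nu\,h_\nu(G(u))\,h_\nu(G'(v)),\qquad S(v)=\sum_{q=0}^mG'_q(v).$$

The two priors specify a provisional density $\tilde f$ and the regressions in (5) as follows.

| | $\tilde f(u,v)$ | $b$ | $p$ |
|---|---|---|---|
| Prior 1 | $F+\theta\,\Gamma(u)S(v)$ | $b^{(1)}=\rho\sum_qB_qG_q(u)$ | $\eta\,\Gamma(u)$ |
| Prior 2 | $F+\theta\,\Gamma(v)(1-F)S(v)$ | $b^{(2)}=\rho\sum_qB_qG'_q(v)$ | $\eta\{\Gamma(v)+\theta S(v)\}$ |

Under either prior, averaging over $\Gamma$ gives

$$E_\Gamma\tilde f=F,\qquad E_\Gamma[\tilde fp]=\eta\theta S(v). \tag{10}$$

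Under either prior we also have, at every $(u,v)$,

$$E[\tilde f\mid\text{the fields evaluated at }u]=E[\tilde f\mid\text{the fields evaluated at }v]=1. \tag{11}$$

This holds because $\Gamma$, $S$ and the nonconstant Hermite factors have mean zero.

The actual density of $Q$ is

$$f(u,v)=1+\tilde f(u,v)-\int\tilde f(u,v')\,dv'-\int\tilde f(u',v)\,du'+\iint\tilde f .$$

Its marginals are exactly uniform. Since $|\tilde f-1|\lesssim\theta$, we can fix $\theta$ so that $f$ and $\tilde f$ lie in $[1/2,2]$. For small $\kappa$, expert $j$ is then right under prior $j$.

By (11), $\tilde f(u,v)$ and $\tilde f(u',v')$ are uncorrelated unless both $u,u'$ and $v,v'$ are within $2k^{-1/d}$ of each other. Hence

$$E\iint(f-\tilde f)^2\lesssim k^{-1},\qquad E\Big(\iint\tilde f-1\Big)^2\lesssim k^{-2}. \tag{12}$$

### 4.2. Proof of Theorem 7

*The functional.* By (12), $\psi=-\iint bp\tilde f+O_P(\rho\eta k^{-1/2})$. The integrands at two points are independent unless their first or their second blocks are within $2k^{-1/d}$. The integral therefore has variance $O(\rho^2\eta^2/k)$.

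By (10), its mean is $\eta\theta E[bS(v)]$. This is zero under prior 1, and equals $\theta\rho\eta$ under prior 2 by (9). Condition (a) of Lemma 5 holds with $\delta_N=\theta\rho\eta$.

*The sample graph.* Link $U_i$ and $U_h$ if they are within $2k^{-1/d}$, and call the connected components $U$-clusters. Define $V$-clusters in the same way. Form a bipartite multigraph whose vertices are the clusters, with observation $i$ as an edge from the cluster of $U_i$ to that of $V_i$. Let $\mathcal G$ be the event that every component of this multigraph is a tree with at most $m$ edges.

A component with more than $m$ edges contains $m+1$ observations connected by a tree of $m$ links. Since $f\le2$, this has probability $O(N^{m+1}k^{-m})$.

A component with $r\le m$ edges that is not a tree has at most $r$ clusters. Choose a spanning tree of links within each cluster. Together these have at least $2r-r=r$ links, and they form a forest on each side. Such a configuration occurs with probability $O(N^rk^{-r})$. By (7), $P(\mathcal G)\to1$ under both priors.

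*Replacing $f$ by $\tilde f$.* Define $\mu_j$ by using $\tilde f$ for $f$ in the mixture and restricting to $\mathcal G$. Field values in different clusters are independent. On $\mathcal G$, the density of $\mu_j$ is therefore the product over trees $T$ of

$$L_T^{(j)}=E\prod_{i\in T}\tilde f(U_i,V_i)\,(1+y_ib_i+z_ip_i). \tag{13}$$

Integrating out leaf clusters one at a time, (11) gives $E\prod_{i\in T}\tilde f(U_i,V_i)=1$. So both $\mu_j$ have Lebesgue measure on $\mathcal G$ as covariate marginal, and $L_T^{(j)}$ is a probability density bounded below by $2^{-m}$.

Put $W_i=\tilde f(X_i)/f(X_i)-1$. Given the fields, the $W_i$ are iid with mean $\iint\tilde f-1$ and second moment at most $2\iint(f-\tilde f)^2$. By (12) and $N/k\to0$, both $\sum_i W_i$ and $\sum_i W_i^2$ tend to zero in probability. Thus

$$\Lambda=1_{\mathcal G}\prod_i(1+W_i)\to1$$

in probability under the joint law of fields and data. Also $E\Lambda$ is the mass of $\mu_j$, which is at most one. Hence $E|\Lambda-1|\le2E(1-\Lambda)_+\to0$. This verifies conditions (b) and (c).

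*Comparing the factors.* In the expansion of (13), a term with exactly one factor $b_i$ or $p_i$ vanishes. Indeed, that factor has mean zero and depends on one cluster, and all other clusters can be integrated out by (11). Hence $L_T^{(j)}=1$ for a single edge, and $L_T^{(j)}=1+O(\eta^2)$ for every tree.

Now suppose no two observations in $T$ are within $2l^{-1/d}$ in either block. Their values of $\Gamma$ are then independent, and (10) gives

$$L_T^{(j)}=E\prod_{i\in T}\big\{F_i+y_iF_i\,b_i^{(j)}+z_i\,\eta\theta S(V_i)\big\},\qquad F_i=F(U_i,V_i).$$

Terms with no factor $b$ agree under the two priors. Terms with exactly one also agree, by the following identity, which is proved in the supplement.

**Lemma 8.** *Let $T$ be a tree of the sample graph with at most $m$ edges. For $i\in T$ and $J\subset T\setminus\{i\}$,*

$$E\Big[(b_i^{(1)}-b_i^{(2)})\prod_{h\in J}S(V_h)\prod_{h\in T\setminus J}F_h\Big]=0 .$$

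For such trees, therefore, $L_T^{(1)}-L_T^{(2)}=O(\rho^2)$. The expected number of trees with at least two edges is $O(N^2/k)$. The expected number containing two observations within $2l^{-1/d}$ in some block is $O(N^2/l)$. The integral in condition (d) is

$$O(N^2\rho^4/k+N^2\eta^4/l)=O(\kappa^4).$$

By Lemma 5, $k^{-a}l^{-c}$ is a lower bound. Substituting $k$ and $l$ proves the theorem. ∎

**Remark 1.** A small positive amount of density smoothness does not remove the loss. For every $\epsilon>0$ there is a $\beta_f>0$ such that $N^{-\phi(a)-\phi(c)-\epsilon}$ remains a lower bound when $f-1$ must also lie in a given Hölder ball of order $\beta_f$.

To prove this, keep $k,l,m$ and $\eta$, and take $\theta=\kappa l^{-\beta_f/d}$ and $\rho=\kappa\theta^mk^{-a}$. The $B_q$ are Lagrange weights for evaluation at one, so $B_q=O(\theta^{-m})$. All Hölder constraints then hold for small $\kappa$, and the error bounds above hold with $\kappa k^{-a}$ in place of $\rho$. The separation is of order $\theta^{m+1}k^{-a}l^{-c}$. For small $\beta_f$ it dominates the fluctuation $k^{-a-1/2}l^{-c}$, and $\theta^{m+1}$ costs an arbitrarily small power of $N$.

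### 4.3. Completion of the proof of Theorem 1

It remains to show that $N^{-e_0}$ is a lower bound for each fixed $Q$. This is essentially the result of Robins et al. (2009). We include the short argument for our model.

Take $k\asymp N^{2/(1+2s)}$, $m$ as in (7), and a $k$-field $G$. In (5), let $b=\pm\kappa k^{-a}G(U)$ and $p=\kappa k^{-c}G(U)$. Then $\psi/(\kappa^2k^{-s})\to\mp1$ in probability.

Group the observations by $U$-cluster. With probability tending to one, all groups have at most $m$ members. A likelihood term that differs between the priors contains a factor $b$, and it vanishes unless it contains a further factor $b$ or $p$. Each difference is thus $O(\kappa^2k^{-s})$, and is zero for groups of size one. The integral in Lemma 5(d) is $O(\kappa^4N^2k^{-1-2s})=O(\kappa^4)$.

This proves (i). Taking $Q$ uniform and combining with Theorem 7 proves (ii). ∎

## 5. Honest Confidence Sets

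Call a confidence set honest if its asymptotic coverage is at least $1-\alpha$ uniformly over the model.

**Corollary 9.** *Let $s<1/2$ and $0<\alpha<1/2$, and consider setting (ii) or (iii) of Theorem 1. There is an honest union of two intervals for $\psi$ with total length $O(N^{-e_0})$. However, if $r_N$ is a lower bound stated in Theorem 1 for that setting, there is a $c_0>0$ such that every honest set $\mathcal C$ satisfies*

$$\liminf_N\ \sup_PP(\mathrm{diam}\,\mathcal C\ge c_0r_N)>0 .$$

**Proof.** By (2), the union over $j$ of the intervals $\hat\psi_{jk_*}\pm C_\alpha N^{-e_0}$ is honest for large $C_\alpha$.

For the second claim, choose $\kappa$ so that the relevant mixtures are eventually within $(1-2\alpha)/2$ in total variation. Under each mixture, $\mathcal C/\delta_N$ meets any fixed neighborhood of the corresponding limit in Lemma 5(a) with probability at least $1-\alpha-o(1)$. Under the first mixture it therefore meets both neighborhoods with probability at least $(1-2\alpha)/2-o(1)$. ∎

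Whenever $e<e_0$, every honest interval is thus polynomially longer in the worst case than this disconnected set. In particular, this applies to Wald intervals centered at U-statistics of any order.

## 6. Inference on $\tau$

We return to $A\in\{0,1\}$ and allow either ordering of $\beta_b$ and $\beta_p$.

**Corollary 10.** *Let $s<1/2$. All lower bounds in Theorem 1 hold for $\tau$. If $\beta_b\le\beta_p$, so do the upper bounds in (i)–(iii). If $\beta_b>\beta_p$, each of those upper bounds $r_N$ gives an estimator of $\tau$ with error $O_P(r_N+|\tau|N^{-4c/(1+4c)})$.*

**Proof.** Under all our priors $p\to1/2$ uniformly. Hence $\tau=4\psi\{1+o(1)\}$, and condition (a) of Lemma 5 holds for $\tau$.

The denominator $D=E[\mathrm{var}(A|X)]\ge3/16$ is the functional $\psi$ for the pair $(A,A)$. If $\beta_b\le\beta_p$, apply Theorem 1(iii) to that pair with both exponents equal to $(\beta_b+\beta_p)/2$. It gives an estimator $\hat D$ with error $O_P(N^{-e_0})$. Otherwise use both exponents equal to $\beta_p$, which gives error $O_P(N^{-4c/(1+4c)})$. The upper bounds follow from $|\tau|\le2$ and

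$$\hat\psi/\hat D-\tau=\{(\hat\psi-\psi)-\tau(\hat D-D)\}/\hat D .$$

∎

For inference on $\tau$, Li et al. place the smoothness assumption on $b-\tau p$ rather than on $b$. When $\beta_b\le\beta_p$, the two assumptions agree up to the radii of the balls. We do not treat their version when $\beta_b>\beta_p$.

## 7. Discussion

The rate of Li et al. depends on the two Hölder exponents only through their sum. Our results show that this need not survive uncertainty about the coordinates. In Section 2, the evidence against an expert comes from $b$ and from $p$ separately, each at its own resolution. Sections 3 and 4 show that, when the joint law is unknown, no other use of the data improves the resulting exponent.

Several questions remain. When $a\ge1/4$, we have identified the exponents but not the subpolynomial factors. Remark 1 does not give the smoothness of the joint density at which the loss disappears. Finally, our least favorable laws have heterogeneous treatment effects, so the lower bounds do not cover the constant effect model.

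## Supplementary Material

### S.1. Proof of Lemma 4

Take $k_1\asymp n/\log^2n$. For each $j$ and each resolution $k\le k_1$, multiply an orthonormal basis of the range of $\Pi_{jk}$ by $k^{-1/2}$. Stack all these functions in a vector $\Phi(x)$. Its dimension is $O(k_1)$, and $|\Phi(x)|^2\lesssim\log n$.

Let $\Sigma=E[\Phi\Phi^T]$, let $\hat\Sigma$ be its training sample version, and put $\lambda=C_1\log^2n/n$. Define the ridge estimator

$$\tilde b=\Phi^T\hat\vartheta,\qquad\hat\vartheta=(\hat\Sigma+\lambda I)^{-1}\frac1n\sum_i\Phi(X_i)Y_i .$$

We use the following consequence of the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). Suppose independent positive semidefinite $r\times r$ matrices have norms at most $M$ and means summing to $I$. Then their sum has an eigenvalue below $1/2$ with probability at most $re^{-1/(8M)}$.

Apply this to the matrices
$$n^{-1}(\Sigma+\lambda I)^{-1/2}\{\Phi(X_i)\Phi(X_i)^T+\lambda I\}(\Sigma+\lambda I)^{-1/2},$$
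whose norms are $O(1/(C_1\log n))+1/n$. For large $C_1$, with probability $1-O(1/n)$,

$$\Sigma+\lambda I\preceq2(\hat\Sigma+\lambda I). \tag{14}$$

Condition on training covariates satisfying (14).

Writing $\Pi_{j^*k_1}b$ as a telescoping sum over resolutions gives a vector $\vartheta$ with

$$\|b-\Phi^T\vartheta\|_\infty\lesssim k_1^{-a},\qquad|\vartheta|^2\lesssim\sum_{k\le k_1}k^{1-2a}\lesssim k_1^{1-2a},$$

where the sum is over powers of $2^d$. The conditional mean $\bar\vartheta$ of $\hat\vartheta$ minimizes the nonnegative quadratic

$$\ell(t)=n^{-1}\sum_i\{b(X_i)-\Phi(X_i)^Tt\}^2+\lambda|t|^2 .$$

Therefore

$$(\vartheta-\bar\vartheta)^T(\hat\Sigma+\lambda I)(\vartheta-\bar\vartheta)=\ell(\vartheta)-\ell(\bar\vartheta)\le\ell(\vartheta)\lesssim k_1^{-2a}.$$

By (14), $\|\Phi^T\bar\vartheta-b\|\lesssim k_1^{-a}$.

Since $|Y|\le1$, the conditional covariance of $\hat\vartheta$ is at most
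$$n^{-1}(\hat\Sigma+\lambda I)^{-1}\preceq2n^{-1}(\Sigma+\lambda I)^{-1}.$$
Taking a trace shows that $\|\Phi^T(\hat\vartheta-\bar\vartheta)\|^2$ has conditional mean $O(k_1/n)$. Hence $\|\tilde b\|=O_P(1)$.

For every vector $t$ we have $(t^TE[\Phi w])^2\le(t^T\Sigma t)\|w\|^2$. So the conditional variance of $\langle\tilde b,w\rangle$ is at most $2\|w\|^2/n$. The lemma follows because $n^{-1/2}\lesssim k_1^{-a}\asymp n^{-a}(\log n)^{2a}$. ∎

### S.2. Proof of Lemma 8

The integrand is a polynomial of degree at most $m^2+m$ in each coefficient $\xi_r$. We may therefore take the coefficients to be standard normal. Keep all clusters of $T$ as vertices, and consider the forest with edge set $T\setminus J$.

*Removing the truncation.* By Mehler's formula,

$$\mathcal M(g,g')=\sum_\nu x^\nu h_\nu(g)h_\nu(g')$$

is the density, relative to independence, of two standard normal vectors whose coordinate pairs are independent and have correlations $x_0,\dots,x_m$. We claim that each $F_h$ can be replaced by $\mathcal M_h=\mathcal M(G(U_h),G'(V_h))$ without changing the expectation.

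The remaining factor, $(b_i^{(1)}-b_i^{(2)})\prod_{h\in J}S(V_h)$, is a polynomial in field values of total degree at most $m$. Take a leaf cluster with incident edge $h$, say on the $U$ side. Average over that cluster conditionally on $G(U_h)$ and on all other clusters. Gaussian conditioning leaves a polynomial of no larger total degree.

This polynomial is orthogonal to $h_\nu(G(U_h))$ for $|\nu|>m$. Integrating over $G(U_h)$ against $F_h$ or against $\mathcal M_h$ therefore gives the same result, which is again a polynomial of no larger total degree. Induction on the number of edges proves the claim.

*The tilted law.* Weighting the law of the field values by $\prod_{h\in T\setminus J}\mathcal M_h$ gives a probability law, which can be generated from any choice of roots in the forest. Draw each root cluster from its original law. Across an edge, let the $q$th field value at the child endpoint be $x_q$ times that at the parent endpoint, plus independent $N(0,1-x_q^2)$ noise. Draw the rest of the child cluster from its original conditional law given that endpoint.

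This law is centered Gaussian, with independence across $q$ and across components of the forest. Suppose the clusters of two points are joined by a path of $r$ edges. By successive conditioning, their $q$th field values have covariance $\Psi x_q^r$. Here $\Psi$ is the product of the original correlations between the entry and exit points of the clusters on the path. It does not depend on $q$.

*Cancellation.* Fix $h\in J$. If the cluster of $V_h$ is not in the component containing edge $i$, then $S(V_h)$ is uncorrelated with $b_i^{(1)}-b_i^{(2)}$. Otherwise, the path to $V_h$ from one endpoint of edge $i$ passes through the other endpoint. The covariances of $G'_q(V_h)$ with $G_q(U_i)$ and with $G'_q(V_i)$ are then $\Psi x_q^r$ and $\Psi x_q^{r+1}$ in some order, with $r+1\le m$. By (9),

$$\mathrm{cov}\big(b_i^{(1)}-b_i^{(2)},\,S(V_h)\big)=\pm\rho\,\Psi\sum_qB_q(x_q^{r+1}-x_q^r)=0 .$$

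Under the tilted Gaussian law, $b_i^{(1)}-b_i^{(2)}$ is thus centered and independent of $(S(V_h))_{h\in J}$. The expectation in the lemma is zero. ∎
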